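# The Sample Complexity of Multi-Agent Credit Assignment under Unknown Monotone Mixers

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $n$ agents with private observations receives one outcome per episode. We ask how many episodes it needs when the mean outcome is an unknown monotone, possibly state-dependent, mixture of local utilities. Each agent has $K$ actions, and its greedy rule lies in a known class of $N$ rules. We show that the mixer never has to be learned. Independent learners that share one random exploration rate per episode compete with every centralized policy whose likelihood ratio to uniform play is at most $C$. In one-stage tasks, their expected shortfall after $T$ episodes is at most of order
$$\min\Big\{1,\ \frac{C}{\log C}\,n\sqrt{\frac{K\log N}{T}}\Big\}.$$
For $2\le C\le e^{\sqrt n}$ and $N\ge(20nKT)^6$, this rate is minimax optimal up to an absolute constant, even among centralized learners. Polynomial bounds extend to sequential tasks under either of two monotonicity conditions on continuation values. If local greedy actions are only assumed to be jointly optimal, exponentially many episodes can be necessary.

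## 1 Introduction

A team that learns from wins and losses gets one number per episode, however many agents acted. From these numbers each agent must extract a rule for its own observations, most of which it will never see twice. The usual remedy is value decomposition: give each agent a local utility and combine the utilities through a monotone mixer.

Bui, Mai and Nguyen (2025) ask when the resulting local credit serves the team. For a fitted linear mixer, they bound the difference between local and team gradients. For read-once AND/OR outcomes, they prove a floor on the ideal local signal with no team-size factor. These results concern one frozen policy, and their transfer to the true outcome assumes a calibrated reward model. Calibration and richer mixers are left open.

Behind both is a more basic question. *Can local credit from terminal outcomes train a team under an arbitrary monotone mixer, and how many episodes does that take?* Two obstacles stand in the way. The mixer cannot be estimated: even one monotone Boolean function cannot be approximated accurately from polynomially many samples (Blum et al., 1998). Moreover, on-policy credit can vanish at a bad policy. If success needs a majority and most agents are wrong, no single agent changes the outcome.

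We avoid both obstacles by measuring local credit along the whole path from the current policy to a reference policy. If the reference sometimes does better, the outcome must change somewhere on this path. Monotonicity assigns that change to agents whose current actions can be improved.

The paper makes three contributions.

- **A credit floor for every monotone mixer.** Local credit, averaged over exploration rates, bounds the true shortfall against every centralized policy covered by the reference. The bound involves neither team size nor coalition width, and needs no calibration (Theorem 1).
- **The minimax cost of credit assignment.** Given realizable rule classes, independent exponential-weights learners attain the rate in the abstract (Theorem 3). A matching lower bound holds against centralized learners in the stated range of $C$ and $N$ (Theorem 5). Sequential tasks with monotone continuation values also admit polynomial bounds (Theorem 4).
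- **The limits of decomposition.** For suitable class sizes, a nearly quadratic dependence on $n$ persists for one fixed noiseless Boolean mixer (Theorem 6). At constant $C$ and $K$, uniform deviations from monotonicity of size $o(n^{-1/2})$ are harmless. Deviations much larger than $\sqrt{\log n/n}$ can rule out polynomial learning (Theorem 7).

## 2 Related work

**Value decomposition.** VDN adds local utilities, and QMIX permits any monotone state-dependent mixer (Sunehag et al., 2018; Rashid et al., 2020). QTRAN requires only that local greedy actions be jointly optimal, the individual-global-max or IGM condition (Son et al., 2019). Existing analyses treat additive structure or fit the joint value (Wang et al., 2021; Dou et al., 2022). Ledford and Regli (2026) study unknown coalition-size thresholds. We know of no earlier polynomial guarantee for local rule classes under an unrestricted monotone mixer.

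**Independent learning and coverage.** Independent policy gradient reaches approximate Nash equilibria of cooperative games (Ding et al., 2022; Sun et al., 2023). Such an equilibrium can lose every episode of a majority task. Our benchmark instead follows offline reinforcement learning, where one competes with covered policies using a value class of bounded complexity (Xie et al., 2021). Here no such class is available.

**Path credit and lower-bound methods.** Integrating marginal contributions along a line is Owen's (1972) formula for the Shapley value, which has been used for multi-agent credit (Wang et al., 2020). Weighted path integrals also drive non-oblivious local search (Filmus and Ward, 2014). Our local learner is EXP4 (Auer et al., 2002), and the sequential reductions follow Bagnell et al. (2003) and Ross and Bagnell (2014). A shared random bias and a quadratic cost in coalition size both occur in fingerprinting codes (Tardos, 2008). Theorem 6 adapts the random formulas of Blum et al. (1998). The $\sqrt n$ amplification of misspecification parallels Du et al. (2020).

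## 3 Cooperative tasks with an unknown monotone mixer

We begin with one stage; Section 5.3 treats longer episodes. Each episode draws a state $s$ independently from an unknown law on a finite set. Agent $i\in[n]$ observes $o_i=o_i(s)$ and chooses one of $K\ge2$ actions. All agents then see an outcome $Y\in[0,1]$ with unknown mean $Q(s,a)$.

Agent $i$ has a known class $\mathcal G_i$ of at most $N\ge2$ *rules*, which map observations to actions. We write $J(\pi)$ for the expected outcome of a policy. A function evaluated at a distribution denotes its mean. Logarithms are natural.

A joint action $a^\star$ is *dominant* for a function $Q$ of joint actions if
$$Q(a_i^\star,x_{-i})\ge Q(x)\qquad\text{for all } i \text{ and } x. \tag{1}$$
A task is *monotone* if there are rules $g_i^\star\in\mathcal G_i$ such that $(g_i^\star(o_i))_i$ is dominant for $Q(s,\cdot)$ in every state. This holds whenever
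$$Q(s,a)=F_s\big(q_1(o_1,a_1),\dots,q_n(o_n,a_n)\big),$$
each $F_s$ is nondecreasing, and $\mathcal G_i$ contains a greedy rule for $q_i$. Nothing else is assumed about $F_s$ or its dependence on $s$.

Monotonicity alone cannot make success easy to find: an AND of all agents is won by uniform play once in $K^n$ episodes. We therefore fix a decentralized *reference policy* $\beta$ with $\beta_i(u\mid o_i)\ge\rho>0$ for every action $u$. Uniform play has $\rho=1/K$. For $C\ge1$, the benchmark is
$$J_C=\max\big\{J(\pi):\ \pi(a\mid s)\le C\,\beta(a\mid s)\ \text{ for all } s,a\big\}. \tag{2}$$
These comparators see the state and may correlate actions. For integer $C$, they include an oracle that picks the best of $C$ reference draws in each state.

If $Q$ is Boolean and $\beta$ wins with probability at least $\mu$ in every state, then $J_{1/\mu}=1$. In that case the benchmark is the global optimum. The optimal *decentralized* rules need not be covered: their likelihood ratio to uniform play is $K^n$.

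## 4 Local credit under a shared exploration rate

Fix a state and suppress it from the notation. Let $w=\bigotimes_iw_i$ be the agents' current action distribution. For an exploration rate $t\in[0,1]$, define
$$p_i^t=(1-t)w_i+t\beta_i,\qquad q_i^t(u)=Q(u,p^t_{-i}),\qquad \Delta(t)=\sum_i\big[q_i^t(a_i^\star)-q_i^t(w_i)\big]. \tag{3}$$
At $t=0$, the $q_i^t$ are the ideal local values of Bui et al. (2025). The *credit gap* $\Delta(t)$ is the total gain the agents would see, each separately, from switching to their dominant actions.

The exploration rate is drawn from the density $\omega_C$ below. We also record the constant that it yields:
$$\lambda=1+\tfrac12\log C,\qquad \omega_C(t)=\frac{1+\lambda t^{\lambda-1}}2,\qquad \Gamma_C=\frac{2eC}{\lambda}=\frac{4eC}{2+\log C}. \tag{4}$$

**Algorithm 1: Independent learning with a shared exploration rate**

1. Each agent starts with uniform weights $P_i$ on $\mathcal G_i$. Set $\eta=\sqrt{2\rho\log N/T}$.
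2. In each of $T$ episodes:
   - Draw one $t\sim\omega_C$ for the whole team.
   - Agent $i$ sets $w_i(u)=P_i\{g:g(o_i)=u\}$ and independently plays $x_i\sim p_i^t$.
   - After seeing $Y$, it sets $\hat\ell_i(g)=(1-Y)\mathbf 1\{g(o_i)=x_i\}/p_i^t(x_i)$ and updates $P_i(g)\propto P_i(g)e^{-\eta\hat\ell_i(g)}$.
3. Pick one episode uniformly. Each agent outputs a rule $\hat g_i$ drawn independently from the weights it held at the start of that episode.

The agents share only the outcome and a random seed. None sees another's observation or action, and no team value is fitted.

## 5 When local credit suffices

### 5.1 A credit floor for every monotone mixer

**Theorem 1 (Credit floor).** *Let $Q$ take values in $[0,1]$ and have a dominant joint action. For all product distributions $w$ and $\beta$,*
$$\mathbb E_{a\sim w,\ b\sim\beta}\big(Q(b)-Q(a)\big)_+\le\int_0^1\Delta(t)\,dt, \tag{5}$$
*where $a$ and $b$ are independent. For every $C\ge1$ and every joint distribution $\pi\le C\beta$,*
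$$\boxed{\,Q(\pi)-Q(w)\le\Gamma_C\int_0^1\omega_C(t)\,\Delta(t)\,dt.\,} \tag{6}$$

Thus a policy that falls short of the benchmark must leave local credit unclaimed. Inequality (5) alone would give a coefficient $C$. The logarithmic saving in (6) comes from a differential inequality: for Boolean $Q$, the success probability $m(t)=Q(p^t)$ satisfies
$$\Delta(t)\ge t\,m'(t)+m(t)\log\frac1{m(t)}. \tag{7}$$
Appendix A.1 gives the proof. Averaging over the whole path is necessary for a floor of this kind.

**Proposition 2 (Every range of rates is needed).** *Let $K=2$ and let $\beta$ be uniform. Suppose a probability measure $\omega$ on $[0,1]$ and a constant $A>0$ satisfy $Q(\beta)-Q(w)\le A\int\Delta\,d\omega$ for all $n$ and all $Q,w$ as in Theorem 1. Then $\omega(I)\ge|I|/(2A)$ for every interval $I\subseteq[0,1]$.*

In particular, neither on-policy credit nor any fixed finite set of exploration rates gives such a floor independently of team size.

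### 5.2 Learning without the mixer

Call a task *$\zeta$-monotone* if its mean outcome is uniformly within $\zeta$ of that of a monotone task.

**Theorem 3 (Upper bound).** *On every $\zeta$-monotone one-stage task, Algorithm 1 satisfies*
$$\boxed{\,J_C-\mathbb EJ(\hat g)\le\Gamma_C\sqrt{\frac2\rho}\left(n\sqrt{\frac{\log N}{T}}+2\zeta\sqrt n\right)+2\zeta.\,} \tag{8}$$

For example, consider a monotone task with Boolean $Q$ that uniform play wins with probability at least $\mu$ in every state. The expected success probability reaches $1-\varepsilon$ after
$$O\!\left(\frac{n^2K\log N}{\varepsilon^2\mu^2\log^2(e/\mu)}\right)$$
episodes. Winning coalitions may overlap, have any size, and change from state to state.

### 5.3 Sequential tasks

Now let an episode have $H$ stages. A seed $s$ contains all environment randomness. The observation $o_{i,h}$ may depend on the seed and on all earlier actions. The only feedback is a terminal $Y\in[0,1]$ with mean $G(s,a_{1:H})$. At each stage, agent $i$ has a class $\mathcal G_{i,h}$ of at most $N$ rules, and the reference has floor $\rho$.

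We consider two conditions, each with its own comparators.

**(R) Monotonicity under the reference continuation.** There are rules $g^\star_{i,h}\in\mathcal G_{i,h}$ whose stage-$h$ joint action is dominant for
$$a\mapsto \mathbb P_\beta(G>y\mid s,\,a_{<h},\,a_h=a)$$
for every seed, history and level $y$. The comparators are all laws with $\pi(a_{1:H}\mid s)\le C\beta(a_{1:H}\mid s)$.

**(P) Monotonicity under every continuation.** Let $S_h$ be a Markov state for the dynamics and outcome that determines the observations. For every stage $h$ and every choice $g$ of later rules, the action value $Q_h^g(S_h,a)$ defines a monotone task for the classes $\mathcal G_{i,h}$. The comparators are all centralized Markov policies whose law of $(S_h,a_h)$ is at most $C$ times its law under $\beta$, at every stage.

**Theorem 4 (Sequential bound).** *Let $T$ be a multiple of $H$. Under either (R) or (P), there is a decentralized learner using $T$ episodes such that every corresponding comparator $\pi$ satisfies*
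$$J(\pi)-\mathbb EJ(\hat g)\le C\,Hn\sqrt{\frac{2H\log N}{\rho T}}. \tag{9}$$

Condition (R) holds for uniform $\beta$ whenever, for each seed, $G$ is a nondecreasing function of the correctness bits $\mathbf 1\{a_{i,h}=g^\star_{i,h}(o_{i,h})\}$. Indeed, uniform play makes the later bits independent Bernoulli$(1/K)$ variables, whatever the earlier actions were. The relay of Bui et al. (2025) is the case where this function is an AND.

## 6 What terminal feedback cannot provide

A *centralized learner* sees the full state, chooses joint actions adaptively, and may output any policy. Its computation is unrestricted. Throughout this section, tasks have one stage, outcomes are binary and $\beta$ is uniform. The classes of $N$ rules are specified in Appendix B.

**Theorem 5 (Matching lower bound).** *There is an absolute constant $\gamma_0>0$ with the following property. Let $2\le C\le e^{\sqrt n}$ and $N\ge(20nKT)^6$. For every centralized learner using $T\ge1$ episodes, some monotone task has*
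$$\boxed{\,J_C-\mathbb EJ(\hat\pi)\ge\gamma_0\min\Big\{1,\ \frac{C}{\log C}\,n\sqrt{\frac{K\log N}{T}}\Big\}.\,} \tag{10}$$

Theorems 3 and 5 determine the minimax rate in all five parameters over this range. Centralized training therefore improves on independent learning by at most a constant factor in the worst case.

They also price ignorance of the mixer. If $Q$ belonged to a known class of $N^n$ functions, pessimistic regression would give a centralized policy with shortfall of order $\sqrt{Cn\log N/T}$ (Xie et al., 2021). For binary actions, an unknown mixer multiplies that episode count by order $nC/\log^2C$.

When $K=C=2$, the hard task's mean outcome depends on just one agent in each state. A constant local signal in every state thus does not make learning independent of team size. The next result shows that the difficulty survives without state dependence or outcome noise.

**Theorem 6 (One noiseless mixer).** *There is an absolute constant $\gamma_1>0$ such that the following holds for all sufficiently large $n$. Let $K=2$, $n^{25}\le N\le e^n$ and $1\le T\le\gamma_1n^2\log N/\log^2n$. For every centralized learner there is a task such that:*

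- *$Y$ is one fixed monotone Boolean function of the bits $\mathbf 1\{a_i=g_i^\star(o_i)\}$, with $g_i^\star\in\mathcal G_i$;*
- *its minimal winning coalitions have at most $\lceil40\log n\rceil$ agents;*
- *uniform play wins with probability at least $1/3$, so $J_3=1$, but $\mathbb EJ(\hat\pi)\le0.6$.*

Theorem 3 reaches expected success $0.99$ on these tasks with $O(n^2\log N)$ episodes.

Finally, monotonicity cannot be relaxed to IGM. Say that a task satisfies IGM if some rules $g_i^\star\in\mathcal G_i$ jointly maximize $Q(s,\cdot)$ in every state.

**Theorem 7 (Beyond monotone mixers).** *Let $K=2$, $1/n\le\zeta\le1/8$, $1\le T\le e^{2\zeta^2n}$ and $N\ge(40nT)^6$. For every centralized learner, some $\zeta$-monotone task satisfying IGM has $J_2-\mathbb EJ(\hat\pi)\ge1/20$.*

One may take $\log N=O(n)$, so constant $\zeta$ gives an exponential separation between monotone and IGM tasks. The theorem also shows that the tolerance $n^{-1/2}$ in (8) is optimal up to a factor of order $\sqrt{\log n}$.

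## 7 Conclusion

With realizable local rules, terminal outcomes suffice to compete with covered centralized policies under any monotone mixer. The agents need only measure credit over a shared range of exploration rates. For one-stage tasks in the range of Theorem 5, this method is minimax optimal and its episode count is quadratic in team size.

Some gaps remain. The bounds for one noiseless mixer differ by $\log^2n$. Spreading the agents of Theorem 5 over $H$ stages leaves a factor $H$ in episodes against Theorem 4 under (R), at constant $C$. Algorithm 1 enumerates each local class, and our guarantees do not cover preference-fitted rewards or clipped PPO.

### Reproducibility statement

No claim rests on an experiment or a numerical search. Appendix A proves the results of Section 5, and Appendix B proves those of Section 6.

## Appendix A. Proofs of the credit and learning results

### A.1 Proof of Theorem 1

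Both sides of (5) and (6) are affine in each $w_i$. We may therefore assume that $w$ is concentrated on one joint action $a$.

**Boolean outcomes.** Let $f$ be Boolean with dominant action $a^\star$. Define $q_i^t$ and $\Delta_f$ by (3) with $f$ in place of $Q$, and put $m(t)=f(p^t)$. The product rule gives
$$m'(t)=\sum_i\big[q_i^t(\beta_i)-q_i^t(w_i)\big].$$
By dominance, $a_i^\star$ maximizes $q_i^t$. Hence
$$\Delta_f(t)\ge\max\{0,m'(t)\}. \tag{11}$$

We use subadditivity of entropy (Boucheron et al., 2013, Chapter 4). For $f\ge0$ on a product space, it states that $\operatorname{Ent}f\le\sum_i\mathbb E\operatorname{Ent}_if$. Here $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$, and $\operatorname{Ent}_i$ integrates only coordinate $i$. Under $p^t$, with $m_i=f(p_i^t,x_{-i})$, it reads
$$m\log\frac1m\le\sum_i\mathbb E\Big[m_i\log\frac1{m_i}\Big].$$

If $m_i>0$, dominance gives $f(a_i^\star,x_{-i})=1$, so
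$$m_i\log(1/m_i)\le1-m_i=f(a_i^\star,x_{-i})-m_i.$$
The inequality between the outer terms also holds when $m_i=0$. Since $m=(1-t)q_i^t(w_i)+t\,q_i^t(\beta_i)$ for every $i$,
$$m\log\frac1m\le\sum_i\big[q_i^t(a_i^\star)-m\big]=\Delta_f-t\,m'.$$
This is (7).

**Integration along the path.** Suppose $f(a)=0$, and write $\mu=f(\beta)$. Then $m(0)=0$ and $m(1)=\mu$. By (11),
$$\int_0^1\Delta_f\,dt\ge\max_tm(t)\ge\mu. \tag{12}$$

If $m(t)\le e^{-\lambda}$ for all $t$, then (7) and integration by parts give
$$\int_0^1\lambda t^{\lambda-1}\Delta_f\,dt\ge\lambda\mu+\int_0^1\lambda t^{\lambda-1}m\Big(\log\frac1m-\lambda\Big)dt\ge\lambda\mu .$$
Otherwise (12) gives $\int\Delta_f\ge e^{-\lambda}\ge\lambda/(eC)$, because $\lambda e^{\lambda-1}\le e^{2(\lambda-1)}=C$. In both cases,
$$\min\{1,C\mu\}\le\Gamma_C\int_0^1\omega_C\,\Delta_f\,dt. \tag{13}$$

**General outcomes.** Put $f_y=\mathbf 1\{Q>y\}$. Each $f_y$ has dominant action $a^\star$, and $\Delta=\int_0^1\Delta_{f_y}\,dy$ with a nonnegative integrand. Also $f_y(a)=0$ for $y\ge Q(a)$. Finally,
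$$\mathbb E_b\big(Q(b)-Q(a)\big)_+=\int_{Q(a)}^1f_y(\beta)\,dy,\qquad Q(\pi)-Q(a)\le\int_{Q(a)}^1\min\{1,Cf_y(\beta)\}\,dy.$$
Applying (12) and (13) at each level proves (5) and (6). ∎

### A.2 Proof of Proposition 2

Use actions $\{0,1\}$, let $w$ be concentrated on all zeros, and take $Q(x)=\phi(n^{-1}\sum_ix_i)$. Here $\phi:[0,1]\to[0,1]$ is nondecreasing and continuously differentiable. With $B\sim\operatorname{Bin}(n-1,t/2)$,
$$\Delta(t)=n\,\mathbb E\big[\phi((B+1)/n)-\phi(B/n)\big].$$
This is bounded by $\max\phi'$ and tends to $\phi'(t/2)$ as $n\to\infty$. Also $Q(\beta)-Q(w)\to\phi(1/2)-\phi(0)$. Dominated convergence yields
$$\tfrac12\int_0^1\phi'(t/2)\,dt\le A\int\phi'(t/2)\,d\omega(t).$$
Every continuous nonnegative function on $[0,1]$ is a positive multiple of some $\phi'(t/2)$. Hence $2A\omega$ dominates Lebesgue measure. ∎

### A.3 Proof of Theorem 3

Index episodes by $r$. For nonnegative losses, exponential weights satisfy
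$$\sum_r\big[\langle P_i^r,\hat\ell_i^r\rangle-\hat\ell_i^r(g_i^\star)\big]\le\frac{\log N}\eta+\frac\eta2\sum_r\big\langle P_i^r,(\hat\ell_i^r)^2\big\rangle .$$
This follows by applying $e^{-x}\le1-x+x^2/2$, valid for $x\ge0$, to the total unnormalized weight.

Condition on the past, the state and $t$. Actions are then independent, so $\mathbb E\hat\ell_i(g)=1-q_i^t(g(o_i))$. By concavity and $\rho\le1/K$,
$$\mathbb E\langle P_i,\hat\ell_i^{\,2}\rangle\le\sum_u\frac{w_i(u)}{(1-t)w_i(u)+t\rho}\le\frac1{(1-t)/K+t\rho}\le\frac1\rho .$$
Sum over agents and substitute $\eta$. If $\Delta^r$ denotes the credit gap in episode $r$, computed with $a_i^\star=g_i^\star(o_i)$, then
$$\frac1T\sum_r\mathbb E\,\Delta^r(t_r)\le n\sqrt{\frac{2\log N}{\rho T}}. \tag{14}$$
This argument allows any law for $t$. It also allows the state law to depend on the past.

By the output rule, $\mathbb EJ(\hat g)=T^{-1}\sum_r\mathbb E\,Q(s_r,w^r)$. For $\zeta=0$, apply (6) in each state and then use (14).

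For $\zeta>0$, let $Q^\circ$ be the nearby monotone mean, with dominant rules $g^\star$ and credit gap $\Delta^\circ$. Then
$$\Delta^\circ(t)-\Delta(t)=\mathbb E_{x\sim p^t}\Big[(Q^\circ-Q)(x)\sum_iZ_i\Big],\qquad Z_i=\frac{\mathbf 1\{x_i=a_i^\star\}-w_i(x_i)}{p_i^t(x_i)}.$$
The $Z_i$ are independent and centered, with $\mathbb EZ_i^2\le2/(t\rho)$. Thus $|\Delta^\circ(t)-\Delta(t)|\le\zeta\sqrt{2n/(t\rho)}$. Since $\lambda\ge1$, we have $\int\omega_C(t)t^{-1/2}dt\le2$.

Apply (6) to $Q^\circ$ and (14) to $Q$. Replacing $Q^\circ$ by $Q$ in the two policy values costs at most $2\zeta$, which proves (8). ∎

### A.4 Proof of Theorem 4

Both learners use the update of Algorithm 1 with $t$ uniform on $[0,1]$ and with $T/H$ in place of $T$. Write $\varepsilon_0=n\sqrt{2H\log N/(\rho T)}$ for the resulting bound in (14).

**Condition (R).** Keep separate weights for every agent and stage, and run $T/H$ rounds of $H$ episodes. In episode $h$ of a round, agents follow their current weights before stage $h$, explore at rate $t$ at stage $h$, and follow $\beta$ afterwards. This episode updates the stage-$h$ weights at the end of the round. Output independent draws from the weights of one uniformly chosen round.

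Fix a round, a seed, and rules drawn from that round's weights. Let $a_{1:H}$ be their trajectory. For a level $y$, put
$$V_h=\mathbb P_\beta(G>y\mid s,a_{<h}),\qquad V_{H+1}=\mathbf 1\{G(s,a_{1:H})>y\}.$$
Let $\Delta_h^y$ be the credit gap at $a_h$ for the function in (R). Inequality (5) gives $(V_h-V_{h+1})_+\le\int\Delta_h^y\,dt$. Considering $V_{H+1}=0$ and $V_{H+1}=1$ separately,
$$\mathbb P_\pi(G>y\mid s)-V_{H+1}\le C\,(V_1-V_{H+1})_+\le C\sum_h\int_0^1\Delta_h^y\,dt .$$

Integrating over $y$ turns $\Delta_h^y$ into the credit gap of $a\mapsto\mathbb E_\beta[G\mid s,a_{<h},a_h=a]$. This function is the mean outcome in training episode $h$.

Now average over seeds, rules and rounds. The stage-$h$ rules are drawn independently of $a_{<h}$, and the gap is affine in each $w_i$. Hence (14) bounds each of the $H$ terms by $\varepsilon_0$.

**Condition (P).** Learn the stages in the order $H,\dots,1$, with $T/H$ episodes each. When learning stage $h$, follow $\beta$ before it and the rules already chosen after it. This is a monotone one-stage task. Put
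$$D_h=Q_h^{\hat g}(S_h,a_h)-Q_h^{\hat g}(S_h,\hat g_h(S_h)).$$
Inequalities (5) and (14) give $\mathbb E\,\mathbb E_\beta(D_h)_+\le\varepsilon_0$, where the outer expectation is over training. Telescoping the values of $\hat g$ along a trajectory of $\pi$ gives
$$J(\pi)-J(\hat g)=\sum_h\mathbb E_\pi D_h\le C\sum_h\mathbb E_\beta(D_h)_+ .$$
Taking expectations proves (9). ∎

## Appendix B. Proofs of the lower bounds

**Proof roadmap.** One lemma shows that, until enough outcomes have been seen, every learner is correct in the same pattern as random play. The three theorems apply it to different outcome laws. Each proof draws a task at random, and a bound on the average then holds for some fixed task.

### B.1 Learners that cannot beat random play

Identify the actions with $\mathbb Z_K$. In episode $r$, agent $i$ observes an independent uniform vector $o_i^r\in\mathbb Z_K^N$. Rule $j\in[N]$ plays the entry $o_i^r(j)$. The target rules $\theta_1,\dots,\theta_n$ are independent and uniform on $[N]$. Write
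$$z_i^r=o_i^r(\theta_i),\qquad c_i^r=\mathbf 1\{a_i^r=z_i^r\},\qquad \bar c=\frac1n\sum_ic_i .$$
The learner's output policy is evaluated in episode $T+1$.

Suppose that $Y^r$ is a fresh Bernoulli variable with mean $\psi(c^r)$, where $\psi:\{0,1\}^n\to(0,1)$. Let $c^{i\to0}$ be $c$ with coordinate $i$ set to zero, and define
$$\kappa_i(c)=\frac{\big(\psi(c)-\psi(c^{i\to0})\big)^2}{\psi(c^{i\to0})\big(1-\psi(c^{i\to0})\big)},\qquad \bar\kappa=\max_i\mathbb E\,\kappa_i(c).$$
The expectation uses independent Bernoulli$(1/K)$ coordinates.

**Lemma 8.** *Suppose $N\ge(20nKT)^6$ and $T\bar\kappa\le\frac14\log N$. For every centralized learner, the array $(c_i^r)_{i\le n,\,r\le T+1}$ is within total variation distance $1/30$ of an array of independent Bernoulli$(1/K)$ bits.*

*Proof.* Reveal the variables in the order $a^1,z_1^1,\dots,z_n^1,Y^1,a^2,\dots$. Fix $(i,r)$ and let $W$ list those revealed before $z_i^r$. Let $\delta_{i,r}(W)$ be the total variation distance between the conditional law of $z_i^r$ and the uniform law.

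*Removing one target.* Let $\mathbb P$ be the true law. Let $\mathbb P_i$ run the same learner with outcome means $\psi(c^{i\to0})$. On everything preceding $Y^r$, the likelihood ratio $L=d\mathbb P/d\mathbb P_i$ is a product of Bernoulli likelihood ratios from earlier episodes. It is a positive function of $W$, so $\delta_{i,r}$ is the same function under both laws.

Under $\mathbb P_i$, the factor from episode $l$ has conditional second moment $1+\kappa_i(c^l)$. Hence $L^2/\prod_{l<r}(1+\kappa_i(c^l))$ has mean one. Define
$$E_r=\Big\{\prod_{l<r}\big(1+\kappa_j(c^l)\big)\le\sqrt N\ \text{ for all } j\in[n]\Big\}.$$
Then $\mathbb E_i[L^2\mathbf 1_{E_r}]\le\sqrt N$.

*Information about a random column.* Write $W=(\Xi,z_i^{<r})$ and $M=n(T+1)$. Counting the possible values of $\Xi$ bounds its Shannon entropy by $3M\log K$. Under $\mathbb P_i$, the index $\theta_i$ is independent of the observations and $\Xi$ together. The columns $o_i^{\le r}(j)$, for $j\in[N]$, are mutually independent and have independent entries.

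With mutual information computed under $\mathbb P_i$, Pinsker's inequality and the chain rule give
$$
\begin{aligned}
2\,\mathbb E_i\delta_{i,r}^2&\le I(z_i^r;W)\le I(z_i^r;W\mid\theta_i)
=\frac1N\sum_jI\big(o_i^r(j);\,\Xi,\,o_i^{<r}(j)\big)\\
&\le\frac1N\sum_jI\big(o_i^{\le r}(j);\Xi\big)\le\frac1NI\big(o_i^{\le r};\Xi\big)\le\frac{3M\log K}N .
\end{aligned}
$$
By Cauchy–Schwarz,
$$\mathbb E[\mathbf 1_{E_r}\delta_{i,r}]=\mathbb E_i[L\mathbf 1_{E_r}\delta_{i,r}]\le N^{-1/4}\sqrt{\tfrac32M\log K}. \tag{15}$$

*Coupling.* Under $\mathbb P$, couple each $z_i^r$ maximally, given its list $W$, with a uniform variable $\tilde z_i^r$. Use fresh auxiliary randomness each time. Each bit $\tilde c_i^r=\mathbf 1\{a_i^r=\tilde z_i^r\}$ is Bernoulli$(1/K)$ given the preceding ones, so these bits are independent.

Markov's inequality shows that $\tilde c$ violates the condition defining $E_{T+1}$ with probability at most $ne^{T\bar\kappa}/\sqrt N\le nN^{-1/4}$. If it satisfies that condition and the arrays first differ at $(i,r)$, then $E_r$ holds. By (15), the arrays differ with probability at most
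$$N^{-1/4}\Big(n+M\sqrt{\tfrac32M\log K}\Big)\le\frac{3M^{3/2}\sqrt{\log K}}{(10MK)^{3/2}}\le\frac1{30}.$$
Here we used $N\ge(20nKT)^6\ge(10MK)^6$. ∎

**State-dependent mixers.** For Theorems 5 and 7, add to the state a uniform label that every agent observes. Take the label set so large that a repeat among $T+1$ episodes has probability at most $1/30$. When constructing the task, draw an independent mixer for each label.

Conditional on distinct labels, every episode uses a fresh mixer. Lemma 8 then applies with $\psi$ equal to the mean outcome averaged over that mixer.

### B.2 Proof of Theorem 5

Put $\sigma=\lceil K/2\rceil/K\in[1/2,2/3]$ and $k=\lfloor\log C/\log(1/\sigma)\rfloor$. Then
$$1\le k\le2.5\log C\le2.5\sqrt n,\qquad \sigma^k\ge1/C,\qquad \sigma^{k-1}\le4/C. \tag{16}$$

For each label, draw independent uniform agents $I_1,\dots,I_k$. Also draw independent sets $B_1,\dots,B_k\subseteq\mathbb Z_K$, each uniform among sets of size $\lceil K/2\rceil$ containing $0$. For $0<\alpha\le1/2$, set
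$$Q(s,a)=\frac14+\alpha\prod_{j=1}^k\mathbf 1\{a_{I_j}-z_{I_j}\in B_j\}. \tag{17}$$
The target rules are dominant. In every state, uniform play makes the product equal to one with probability at least $\sigma^k\ge1/C$. Thus $J_C=1/4+\alpha$.

Averaging over the mixer gives $\psi(c)=1/4+\alpha\bar v^k$, where $\bar v$ is the average of
$$v_i=c_i+(1-c_i)\frac{\lceil K/2\rceil-1}{K-1}.$$
Under random play the $v_i$ are independent, lie in $[0,1]$, and have mean $\sigma$. Since $\psi\in[1/4,3/4]$,
$$\kappa_i(c)\le\frac{16}3\Big(\frac{\alpha k}n\Big)^2c_i\,\bar v^{\,2k-2}.$$

To bound its expectation, write $\bar v^{\,2k-2}$ as an average over $2k-2$ independent uniform indices. Given $c_i=1$, each new index other than $i$ contributes a factor at most $\sigma$. Any other index contributes at most $1\le2\sigma$. The $j$th index is of the second kind with conditional probability at most $j/n$. Therefore
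$$\mathbb E\big[c_i\bar v^{\,2k-2}\big]\le\frac{\sigma^{2k-2}}K\prod_{j=1}^{2k-2}\Big(1+\frac jn\Big)\le\frac{\sigma^{2k-2}}Ke^{2k^2/n}.$$

By (16), $\bar\kappa\le A\alpha^2\log^2C/(n^2KC^2)$ for an absolute constant $A$. Choose
$$\alpha=\min\Big\{\frac12,\ \frac{Cn}{\log C}\sqrt{\frac{K\log N}{4AT}}\Big\},$$
so that Lemma 8 applies.

Random play has $\mathbb E\bar v^k\le\sigma\le2/3$. Allowing for the lemma's error and for repeated labels, the product in (17) has mean at most $2/3+2/30$ in episode $T+1$. The expected shortfall is therefore at least $4\alpha/15$. ∎

### B.3 Proof of Theorem 6

Let $k=\lceil40\log n\rceil$. Taking $\gamma_1\le1$ ensures $T\le n^3$. Let $\Pi$ be a Poisson process on $[n]^k$ with intensity $(\log2)(2/n)^k$ at each tuple. Define
$$U(c)=\{i:c_i=1\}^k,\qquad f(c)=\mathbf 1\{\Pi\text{ has a point in }U(c)\}.$$
Then $f$ is monotone, its minimal winning coalitions have size at most $k$, and $\mathbb P(f(c)=1)=1-2^{-(2\bar c)^k}$.

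**The function is nearly balanced.** For uniform $c$, we have $(2\bar c)^k\to1$ in probability, because $k=o(\sqrt n)$. By Hoeffding's inequality, independent uniform vectors $c,c'$ share at most $n/3$ ones, except with probability $e^{-n/72}$. In that case $U(c)\cap U(c')$ has total intensity at most $(2/3)^k$.

Hence $f(c)$ and $f(c')$ converge to independent fair bits. The success probability of uniform play therefore has first moment tending to $1/2$ and second moment tending to $1/4$. It tends to $1/2$ in probability.

**An experiment with fresh outcomes.** Define
$$\psi(c)=1-e^{-u(c)},\qquad u(c)=(\log2)\big(2\max\{\bar c,0.4\}\big)^k.$$
Write $u=u(c^{i\to0})$ and $u'=u(c)$. For large $n$, we have $0\le u'-u\le5ku/n$. Using $u^2\le e^u-1$,
$$\kappa_i(c)\le\frac{(u'-u)^2}{e^u-1}\le\frac{25k^2}{n^2}.$$
For small $\gamma_1$ and large $n$, both hypotheses of Lemma 8 hold. In this experiment, episode $T+1$ is won with probability at most $1/2+1/30+o(1)$.

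Let $E$ be the event that every $\bar c^{\,r}$ is at least $0.4$ and that no two of $c^1,\dots,c^{T+1}$ share more than $n/3$ ones. Lemma 8 and Hoeffding's inequality give $\mathbb P(E^c)\le1/30+o(1)$.

**Returning to one fixed function.** Whenever $\bar c^{\,r}\ge0.4$, realize the fresh outcome as $Y^r=\mathbf 1\{\Pi_r\text{ has a point in }U(c^r)\}$, using independent copies $\Pi_r$ of $\Pi$. The process $\Pi_r$ affects later episodes only through $Y^r$.

Condition on all correctness vectors and outcomes, and suppose $E$ holds. For $l\ne r$, the probability that $\Pi_r$ has a point in $U(c^r)\cap U(c^l)$ is at most
$$\frac{(2/3)^k}{\psi(c^r)}\le2(5/6)^k\le2n^{-7},$$
because $\psi\ge0.8^k/2$. A union bound over $O(n^6)$ pairs shows that such a point exists with probability $o(1)$.

Now generate the experiment with fixed $f$ by revealing $\Pi$ only as needed. In episode $r$, copy $\Pi_r$ on the part of $U(c^r)$ not yet examined. If $E$ holds and none of the points just described exists, induction on $r$ shows that the two experiments have identical outcomes.

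The learner's success probability with fixed $f$ is therefore at most $1/2+2/30+o(1)$. Conditioning on the event that uniform play wins with probability at least $1/3$ changes this by $o(1)$. For large $n$, the result is below $0.6$. ∎

### B.4 Proof of Theorem 7

The hypotheses imply $n\ge8$. For each label, draw a uniform agent $I$, and set
$$Q(s,a)=\frac14+\frac{c_I}2+\xi(c),\qquad
\xi(c)=\begin{cases}-\frac12(\bar c-\frac12),&|\bar c-\frac12|\le2\zeta,\\ \zeta,&\bar c=1,\\ 0,&\text{otherwise.}\end{cases}$$
Since $|\xi|\le\zeta$, the task is $\zeta$-monotone. The target rules attain the maximum value $3/4+\zeta$, so IGM holds. Conditioning uniform play on $c_I=1$ gives $J_2\ge3/4-\zeta\ge5/8$.

The averaged outcome $\psi(c)=1/4+\bar c/2+\xi(c)$ equals $1/2$ whenever $|\bar c-1/2|\le2\zeta$. As $1/n\le\zeta$, it follows that $\kappa_i(c)=0$ whenever $|\bar c-1/2|\le\zeta$.

For every $c$, we have $\psi(c^{i\to0})\in[1/4,3/4]$ and
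$$|\psi(c)-\psi(c^{i\to0})|\le\frac1{2n}+2\zeta\le\frac5{16},$$
so $\kappa_i(c)\le1$. Hoeffding's inequality gives $\bar\kappa\le2e^{-2\zeta^2n}$. Thus $T\bar\kappa\le2\le\frac14\log N$, and Lemma 8 applies.

By symmetry, random play has value $1/2+\zeta2^{-n}$. The learner's expected value is at most $1/2+2^{-11}+2/30$, which is less than $5/8-1/20$. ∎
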